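# On the Global Complexity of Primal-Dual Augmented Lagrangian Methods for Smooth Convex Programming

Claude

*Autonomous unpublished manuscript*

A primal-dual Newton step uses the values and gradients of all functions in the problem, but only one second derivative, the Hessian of the Lagrangian. We study how many evaluations of these data a deterministic method needs to reach accuracy $\varepsilon$. The problems are convex programs on a Euclidean ball of arbitrary dimension, with $q$ inequality constraints and bounded Lipschitz Hessians. No constraint qualification is assumed. Up to factors polylogarithmic in $q/\varepsilon$, an accelerated Primal-Dual Augmented Lagrangian (PDAL) method needs $\varepsilon^{-1/3}$ evaluations for every $q$, and a preconditioned version needs $\varepsilon^{-2/7}$ for $q\le\varepsilon^{-1/2}$. Each step solves a convex subproblem with linearized constraints. The first bound is optimal for $q\ge\varepsilon^{-3/4}$, and the second is optimal even without constraints. For the remaining $q$, our upper and lower bounds differ by a factor of at most $\varepsilon^{-1/45}$, apart from logarithms.

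**Keywords:** Augmented Lagrangian; Primal-dual method; Nonlinear rescaling; Oracle complexity; Lower bound

**Mathematics Subject Classifications:** 90C25; 90C55; 90C60

## 1 Introduction

The Augmented Lagrangian (AL) method of Hestenes [11] and Powell [18] requires a full minimization for each update of the multipliers. Polyak [17] replaced this minimization by one Newton step for the primal-dual system. With the penalty parameter equal to the inverse of a merit function, the resulting PDAL method converges quadratically near a regular solution of an equality constrained problem. Its counterpart for inequalities is the stabilized SQP method of Wright [20].

At the end of [17], Polyak proposed a globally convergent version for convex optimization, based on nonlinear rescaling with dynamic scaling parameters. We ask how fast such a method can be.

The PDAL system is built from the constraint values, the gradients and one matrix $\nabla^2_{xx}L(x,\lambda)$. The same is true of the usual SQP and interior point methods. None of them sees the Hessians of the individual constraints. So the question is how much the Hessian of the Lagrangian is worth far from the solution.

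Without any Hessian, about $\varepsilon^{-1/2}$ evaluations suffice (Nesterov [15, Section 2.3], Zhang and Lan [21]). Doikov and Nesterov [8] obtained the rate $\varepsilon^{-1/3}$ using the Hessians of all the functions. For unconstrained problems the exact second-order exponent is $2/7$ (see [3, 13]).

One can also treat $L$ as a general saddle function. A second-order proximal method of multipliers was analyzed in [2], and recent progress on the general convex-concave class is in [7, 12]. However, the Lipschitz constant of the full Hessian of $L$ can grow like $\sqrt q$. We know of no earlier bound better than $\varepsilon^{-1/2}$ that uses only primal-dual data and depends on $q$ only through logarithms.

In this paper we show that the best exponent for such a bound is exactly $1/3$, for deterministic methods and convex functions with bounded Lipschitz Hessians on a ball. With all the Hessians the exponent would be $2/7$, so passing to the Lagrangian causes a real loss. We also show that the loss needs many constraints. The exponent $2/7$ is attainable from primal-dual data when $q\le\varepsilon^{-1/2}$, and is not attainable when $q\ge\varepsilon^{-\gamma}$ with $\gamma>4/7$.

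All bounds count evaluations, not arithmetic operations. As in SQP methods, a step is an explicit convex subproblem rather than one linear system.

Several ingredients are borrowed. The transformations are of exponential [19] and modified barrier [16] type. The acceleration follows Güler [10] and Monteiro and Svaiter [13]. The principle that $\rho^{2/3}$ minimizations over unit balls suffice to cover a distance $\rho$ is due to Carmon et al. [5], and was applied to a smoothed maximum in [6]. Comparing a function with its model at two step lengths is in the spirit of iterative refinement [1]. The lower bound uses a resisting oracle [14] and a chain of differences, as in [15].

There are three new elements. The first is a comparison lemma showing that the primal-dual model is adequate on a ball of radius about $\sqrt\varepsilon$. The second is a preconditioner that remains valid although the Hessians vary. The third is a way of hiding the curvature of one constraint among the others.

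Section 2 states the problem and the main theorem. Section 3 analyzes one PDAL step and Section 4 the accelerated method. Section 5 adds dynamic scaling and preconditioning. Section 6 proves the lower bound, and Section 7 lists what remains open.

## 2 Statement of the problem and the main result

We write $|\cdot|$ for the Euclidean norm and the spectral norm, and put $X=\{x\in\mathbb R^n:|x|\le1\}$. The problem is

$$\text{(P)}\qquad f^*=\min\{f(x)\mid x\in X,\ c_i(x)\le0,\ i=1,\dots,q\},$$

and its Lagrangian is $L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$.

The class $\mathcal P_q$ consists of all feasible problems (P), in any dimension $n$, in which each $g\in\{f,c_1,\dots,c_q\}$ is convex and twice differentiable on $\mathbb R^n$ and satisfies

$$|g(0)|\le1,\quad|\nabla g(0)|\le1,\quad|\nabla^2g(x)|\le1,\quad|\nabla^2g(x)-\nabla^2g(y)|\le|x-y|.\tag{1}$$

Other radii and constants reduce to these by scaling. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f^*+\varepsilon$ and $\max_ic_i(x)\le\varepsilon$.

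A call of the *primal-dual oracle* at $(x,\lambda)\in X\times\mathbb R^q$ returns

$$f(x),\quad\nabla f(x),\quad c(x),\quad\nabla c(x),\quad\nabla^2_{xx}L(x,\lambda).$$

A method is a deterministic rule that chooses the calls and the output from $n,q,\varepsilon$ and the earlier answers. Its computations between calls are unrestricted. Let $\mathcal N(q,\varepsilon)$ be the least number of calls with which some method finds an $\varepsilon$-solution of every problem in $\mathcal P_q$. The symbol $\tilde O$ hides a fixed power of $\ln(2q/\varepsilon)$.

**Theorem 2.1** *There are absolute constants $c_*>0$ and $\varepsilon_0>0$ such that, for all $q\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathcal N(q,\varepsilon)=\tilde O\Big(\varepsilon^{-2/7}+\min\big\{\varepsilon^{-1/3},\,(q^2/\varepsilon)^{1/7}\big\}\Big),\tag{2}$$

$$\mathcal N(q,\varepsilon)\ge c_*\Big(\varepsilon^{-2/7}+\min\big\{\varepsilon^{-1/3},\,(q^2/\varepsilon)^{2/15}\big\}\Big).\tag{3}$$

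*In particular, up to logarithmic factors, $\mathcal N(q,\varepsilon)$ equals $\varepsilon^{-2/7}$ for $q\le\varepsilon^{-1/2}$ and $\varepsilon^{-1/3}$ for $q\ge\varepsilon^{-3/4}$.*

Between these ranges the exponents in (2) and (3) differ most at $q=\varepsilon^{-2/3}$, where the ratio of the bounds is $\tilde O(\varepsilon^{-1/45})$.

For the upper bound we assume $\varepsilon\le1/2$ and reduce (P) to a system of inequalities. Given $\gamma\in[-3,3]$, denote the $m=q+1$ functions $f-\gamma,c_1,\dots,c_q$ by $g_1,\dots,g_m$, and consider

$$\text{(S)}\qquad x\in X,\quad g_i(x)\le0,\quad i=1,\dots,m.$$

On $X$ we have $|g_i|\le6$ and $|\nabla g_i|\le2$. Any matrix $\sum_i\lambda_i\nabla^2g_i(x)$ is obtained from two calls, one of them with zero multipliers.

Suppose that a method finds $x\in X$ with $\max_ig_i(x)\le\varepsilon/2$ within a known number of calls whenever (S) is feasible. Run it with this budget and test its output. Success gives a point with $f\le\gamma+\varepsilon/2$ and $c_i\le\varepsilon/2$. Any failure proves $\gamma<f^*$. Bisection on $\gamma$ then gives an $\varepsilon$-solution of (P) in $O(\ln(1/\varepsilon))$ runs.

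In Sections 3–5 we therefore assume that (S) has a solution $x^*$, and we look for $x\in X$ with $\max_ig_i(x)\le\varepsilon$.

## 3 Nonlinear rescaling and the primal-dual step

We call a convex function $\Psi\in C^1(\mathbb R^m)$ *admissible* if $\nabla\Psi\ge0$, $\sum_i\partial_i\Psi\le2$ and

$$\Psi(h+w)\le\Psi(h)+\sum_i\partial_i\Psi(h)\,(e^{w_i}-1)\qquad\text{for all }h,w\in\mathbb R^m.\tag{4}$$

We use two such functions:

$$\Psi_0(h)=\ln\Big(1+\sum_ie^{h_i}\Big),\qquad\Psi_1(h)=\Psi_0(h)+\frac1m\sum_i\psi(h_i),$$

where $\psi(a)=-\ln(1-a)$ for $a\le0$ and $\psi(a)=a$ for $a\ge0$. For $\Psi_0$, inequality (4) follows from $\ln(1+a)\le a$. The function $\ln\psi'$ is 1-Lipschitz, so integration gives $\psi(a+w)\le\psi(a)+\psi'(a)(e^w-1)$. Since $0<\psi'\le1$, the function $\Psi_1$ is admissible too.

Let $\Psi$ be admissible, and let $h_1,\dots,h_m$ be convex functions with $K$-Lipschitz Hessians. They will be rescaled constraints. Put $\Phi(x)=\Psi(h(x))$. At a point $x$ we define the multipliers $\lambda=\nabla\Psi(h(x))$ and the *primal-dual model*

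$$M_x(d)=\Psi\big(h(x)+\nabla h(x)d\big)+\frac12\Big\langle\sum_i\lambda_i\nabla^2h_i(x)\,d,\ d\Big\rangle.\tag{5}$$

To see the connection with [17], take the Hestenes–Powell term $\Psi(c)=\langle\lambda,c\rangle+\frac k2|c|^2$ and consider

$$\langle\nabla f,d\rangle+\Psi(c+\nabla c\,d)+\tfrac12\langle\nabla^2_{xx}L\,d,d\rangle.$$

With $\Delta\lambda=k(c+\nabla c\,d)$, its stationarity condition is the PDAL system (27) of [17], up to the sign convention for $\lambda$. In (5) the constraints are linearized in the same way, while the nonquadratic $\Psi$ is kept exact.

We compare (5) with the model that would use all the Hessians,

$$\hat M_x(d)=\Psi\big(h(x)+\nabla h(x)d+\tfrac12a\big),\qquad a_i=\langle\nabla^2h_i(x)d,d\rangle.$$

By Taylor's formula,

$$|\Phi(x+d)-\hat M_x(d)|\le K|d|^3/3.\tag{6}$$

**Lemma 3.1** *If $a_i\le1$ for all $i$, then*

$$\hat M_x(d/2)\le\tfrac12\Phi(x)+\tfrac12M_x(d),\qquad M_x(d/2)\le\tfrac12\Phi(x)+\tfrac12\hat M_x(d).$$

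*Proof.* Write $h=h(x)$ and $u=\nabla h(x)d$. For $0\le a_i\le1$ we have $e^{a_i/4}-1\le a_i/2$ and $e^{-a_i/2}-1\le-a_i/4$. Convexity and (4) give

$$\hat M_x(d/2)\le\tfrac12\Psi(h+u)+\tfrac12\Psi(h+a/4)\le\tfrac12\Psi(h+u)+\tfrac12\Psi(h)+\tfrac14\langle\lambda,a\rangle,$$

which is the first inequality. In the same way,

$$\Psi(h+u/2)\le\tfrac12\Psi(h+u+a/2)+\tfrac12\Psi(h-a/2)\le\tfrac12\hat M_x(d)+\tfrac12\Psi(h)-\tfrac18\langle\lambda,a\rangle,$$

which is the second. □

The lemma puts no restriction on $\nabla h(x)d$. The multipliers may change by very large factors along $d$, and the Hessian formed with the old multipliers is still adequate.

Let $B\succeq\rho^2I$ with $\rho>0$, and put $\|d\|=\langle Bd,d\rangle^{1/2}$. Let $R$ be a known quadratic function, $P=\Phi+R$, and let $Y\subset X$ be closed and convex. The *PDAL step* for $P$ on $Y$ maps $x\in Y$ to

$$\hat x=x+\tfrac12d,\qquad d\in\arg\min\{M_x(d)+R(x+d)\mid x+d\in Y,\ \|d\|\le1\}.\tag{7}$$

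**Lemma 3.2** *Let $\nabla^2R\succeq\tau B$ with $\tau\ge4K/(3\rho^3)$. Suppose that $Y$ has $\|\cdot\|$-diameter at most $2r$, where $r\ge1$, and that $\nabla^2h_i\preceq B$ on $Y$ for all $i$. Then*

$$P(\hat x)-\min_YP\le\Big(1-\frac1{8r}\Big)\big(P(x)-\min_YP\big).$$

*Proof.* Put $\tilde P(d)=M_x(d)+R(x+d)$. For any $\|d\|\le1$, Lemma 3.1 applies and the error in (6) is at most $\tau\|d\|^2/4$. Also

$$R(x+d/2)\le\tfrac12R(x)+\tfrac12R(x+d)-\tfrac\tau8\|d\|^2.$$

The last term absorbs the error, so

$$P(x+d/2)\le\tfrac12P(x)+\tfrac12\tilde P(d),\qquad\tilde P(d/2)\le\tfrac12P(x)+\tfrac12P(x+d).\tag{8}$$

Let $p$ minimize $P$ on $Y$, and put $d'=(p-x)/(2r)$. Then $\|d'\|\le1$, and $d'/2$ is feasible in (7). For the minimizer $d$ in (7), the second inequality in (8) and the convexity of $P$ give

$$\tilde P(d)\le\tilde P(d'/2)\le P(x)-\frac{P(x)-P(p)}{4r}.$$

The first inequality in (8) completes the proof. □

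## 4 Accelerated Primal-Dual Augmented Lagrangian method

Given $z\in X$, we minimize over $X$ the function

$$F(x)=\Phi(x)+\frac{\|x-z\|^2}{2\rho^2}.\tag{9}$$

Let $\bar x$ be the minimizer and $F^*=F(\bar x)$. We assume that $K\ge1$ and that, for some $\Delta\ge1$,

- **(A1)** $F(z)-F^*\le\Delta$;
- **(A2)** $B\succeq\rho^2I$ and $\rho^{7/3}\ge18K\sqrt\Delta$;
- **(A3)** $\nabla^2h_i(x)\preceq\frac12B$ for all $i$ and all $x\in X$ with $F(x)\le F^*+2\Delta$.

Let $D\ge\max\{\Delta,\max_XF-F^*\}$, and let $\eta\in(0,1]$ be the required accuracy. Put

$$\theta=\tfrac12\rho^{-2/3},\qquad\tau=2\rho^{-2/3},\qquad\delta=\theta^2\eta/12,\qquad x^0=v^0=z.$$

Iteration $j=0,1,\dots$ has three parts.

1. Set $y=x^j+\theta(1-\theta)(v^j-x^j)$ and $P=F+\frac\tau2\|\cdot-y\|^2$.
2. For $r=1,2,4,\dots$, start from $y$ and make $\lceil8r\ln(D/\delta)\rceil$ PDAL steps for $P$ on $Y_r=\{x\in X:\|x-y\|\le r\}$. Stop at the first $r$ for which the resulting point $x$ satisfies $\|x-y\|\le r/2$, and set $x^{j+1}=x$.
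3. Let $v^{j+1}$ be the $\|\cdot\|$-projection of $x^j+(x^{j+1}-x^j)/\theta$ onto $X$.

**Theorem 4.1** *Under (A1)–(A3), we have $F(x^J)\le F^*+\eta$ for $J=\lceil2\theta^{-1}\ln(3\Delta/\eta)\rceil$. The total number of PDAL steps is*

$$O\big(\sqrt\Delta\,\rho^{2/3}\ln^2(\rho D/\eta)\big).$$

*Proof.* Put

$$E_j=F(x^j)-F^*+\frac{\|v^j-\bar x\|^2}{4\rho^2}.$$

The function $F$ is $\rho^{-2}$-strongly convex in $\|\cdot\|$, so $E_0\le3\Delta/2$. Assume inductively that $E_j\le2\Delta$.

(i) *The exact proximal point.* Let $w=(1-\theta)x^j+\theta\bar x$. Then $w-y=\theta(\bar x-\theta x^j-(1-\theta)v^j)$. Since $\tau\theta^2=1/(2\rho^2)$, we have

$$F(w)-F^*\le(1-\theta)(F(x^j)-F^*)-\frac{\theta(1-\theta)}{2\rho^2}\|x^j-\bar x\|^2,$$

$$\frac\tau2\|w-y\|^2\le\frac{\theta\|x^j-\bar x\|^2+(1-\theta)\|v^j-\bar x\|^2}{4\rho^2}.$$

Add these inequalities and use $\theta\le1/2$. For the minimizer $p$ of $P$ on $X$ we get

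$$P(p)-F^*+\frac\tau2\|w-p\|^2\le P(w)-F^*\le(1-\theta)E_j.\tag{10}$$

Hence $F(p)\le F^*+2\Delta$, and $r^*=\|p-y\|\le\sqrt{2\Delta}\,\rho^{1/3}$.

(ii) *The inner loop.* Let $r\le4r^*+1$. Every point of $Y_r$ is within $\|\cdot\|$-distance $5r^*+1\le9\sqrt\Delta\,\rho^{1/3}$ of $p$, and so within Euclidean distance $9\sqrt\Delta\,\rho^{-2/3}$. By (A3) at $p$ and by (A2), on $Y_r$ we have

$$\nabla^2h_i\preceq\tfrac12B+9K\sqrt\Delta\,\rho^{-2/3}I\preceq B.$$

Assumption (A2) also gives $\tau\ge4K/(3\rho^3)$. Thus Lemma 3.2 applies.

Since $P(y)-\min_XP\le D$, the point $x$ computed for this $r$ satisfies $P(x)\le P(p_r)+\delta$, where $p_r$ minimizes $P$ on $Y_r$. Therefore $\|x-p_r\|\le\sqrt{2\delta/\tau}\le1/4$. If $x$ is accepted, then $\|p_r-y\|<r$, and convexity gives $p_r=p$. If $r\ge2r^*+1/2$, then $p_r=p$ and $x$ is accepted. So the loop stops at some $r\le4r^*+1$, with

$$P(x^{j+1})\le P(p)+\delta,\qquad\frac\tau2\|x^{j+1}-p\|^2\le\delta.\tag{11}$$

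It makes $O((1+r_j)\ln(D/\delta))$ steps, where $r_j=\|x^{j+1}-y\|\ge r^*-1/4$.

(iii) *The recurrence.* Projection does not increase the distance to $\bar x$, so $\theta\|v^{j+1}-\bar x\|\le\|x^{j+1}-w\|$. We also have

$$\|x^{j+1}-w\|^2\le(1+\theta/2)\|w-p\|^2+(1+2/\theta)\|x^{j+1}-p\|^2.$$

Together with (10), (11) and $P(p)\ge F^*$, this yields

$$E_{j+1}+\frac\tau2r_j^2\le P(x^{j+1})-F^*+\frac\tau2\|x^{j+1}-w\|^2\le\Big(1-\frac\theta2\Big)E_j+\frac{\theta\eta}4.\tag{12}$$

In particular $E_{j+1}\le2\Delta$, which closes the induction. Iterating (12) gives $E_J\le(1-\theta/2)^JE_0+\eta/2\le\eta$.

Summing (12) gives $\sum_{j<J}r_j^2=O(\Delta\rho^{2/3})$. By the Cauchy–Schwarz inequality,

$$\sum_{j<J}(1+r_j)=O\Big(J+\sqrt{J\Delta\rho^{2/3}}\Big)=O\big(\sqrt\Delta\,\rho^{2/3}\ln(3\Delta/\eta)\big).$$

Multiplying by $\ln(D/\delta)$ proves the bound. □

We now apply the method with a scaling parameter inversely proportional to the current bound on the constraint violation.

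**Theorem 4.2** *If (S) is feasible, a point $x\in X$ with $\max_ig_i(x)\le\varepsilon$ can be found with $O(\varepsilon^{-1/3}\ln^3(m/\varepsilon))$ PDAL steps and oracle calls.*

*Proof.* Put $a=3+\ln(m+1)$. We run stages with $k=1,2,4,\dots$. Stage $k$ starts from a point $z$ with $\max_ig_i(z)\le2a/k$. For $k=1$ we take $z=0$. Apply Theorem 4.1 with

$$\Psi=\Psi_0,\quad h=kg,\quad K=k,\quad\Delta=3a,\quad\rho^2=18k\sqrt\Delta,\quad B=\rho^2I,\quad\eta=1.$$

Since $F\ge0$ and $F(z)\le3a$, condition (A1) holds. Conditions (A2) and (A3) are immediate, and we can take $D=O(k+a)$. The output $x$ satisfies

$$k\max_ig_i(x)\le F(x)\le F(x^*)+1\le\ln(m+1)+2+1=a.$$

So it can start stage $2k$. We stop after the first stage with $k\ge a/\varepsilon$.

Stage $k$ takes $O(a^{2/3}k^{1/3}\ln^2(m/\varepsilon))$ steps, and each step uses $O(1)$ calls. Summing the geometric series proves the claim. □

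**Remark 1** If all the Hessians are available, one can use $\hat M_x$ instead of $M_x$ in (7). Then (8) follows from (6) and the convexity of $\hat M_x$, so (A3) is not needed. Taking $\rho^{7/3}=18k\sqrt\Delta$ in the last proof gives $\tilde O(\varepsilon^{-2/7})$ evaluations for every $q$.

## 5 Dynamic scaling and preconditioning

For moderate $m$ we can do better by giving each constraint its own scaling parameter and computing $B$ from Lagrangian Hessians at $z$. The difficulty is that (A3) concerns the Hessians on a whole level set. We overcome it by averaging each constraint along rays from $z$.

Put $\kappa=2/\varepsilon$, $p=8+\lceil\log_2(1/\varepsilon)\rceil$ and $\alpha=1/p$. Define the weights $\pi_l=2^{-l}$ for $1\le l<p$ and $\pi_p=2^{1-p}$, whose sum is one. For a convex function $g$ and a center $z$, let $\bar g$ be the linearization of $g$ at $z$, and put

$$g^{[\beta]}(x)=g(z)+\frac{g(z+\beta(x-z))-g(z)}\beta,\qquad\hat g=\sum_{l=1}^p\pi_l\,g^{[l\alpha]}.$$

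These functions are convex, and $g^{[\beta]}$ is nondecreasing in $\beta\in(0,1]$. Hence

$$\bar g\le g^{[\alpha]}\le\hat g\le g.\tag{13}$$

**Lemma 5.1** *Let $g$ be convex on $\mathbb R^n$, with a $\kappa$-Lipschitz Hessian satisfying $\nabla^2g\preceq\kappa I$. Put $A=\nabla^2g(z)$.*

*(i) If $|w-z|\le2$, then $|A(w-z)|^2\le10\kappa\,(g(w)-\bar g(w))$.*

*(ii) If $\hat g(x)-\bar g(x)\le E$, where $E\ge1$, then $\nabla^2\hat g(x)\preceq3A+16\kappa^{2/3}E^{1/3}I$.*

*Proof.* After subtracting $\bar g$ and shifting the origin, we may assume that $z=0$, $\bar g=0$ and $g\ge0$.

(i) Let $v=Aw/(4\kappa)$, so that $|v|\le1/2$. Then

$$g(w)\ge\langle\nabla g(v),w-v\rangle\ge\langle Av,w\rangle-\langle Av,v\rangle-\frac\kappa2|v|^2|w-v|\ge\frac74\kappa|v|^2=\frac{7|Aw|^2}{64\kappa}.$$

(ii) Put $x_l=l\alpha x$. For $l<p$ and any $d$, the point $x_l\pm d$ is the convex combination of $x_{l+1}$ and $\pm(l+1)d$ with weights $l/(l+1)$ and $1/(l+1)$. Hence

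$$g(x_l+d)+g(x_l-d)\le2g(x_{l+1})+(l+1)\langle Ad,d\rangle+\tfrac13(l+1)^2\kappa|d|^3.$$

The left side is at least $\langle\nabla^2g(x_l)d,d\rangle-\kappa|d|^3/3$. Letting $d$ range over a sphere of radius $r$, we obtain

$$\nabla^2g(x_l)\preceq(l+1)A+\big(2g(x_{l+1})r^{-2}+(l+1)^2\kappa r\big)I.$$

Now $\nabla^2\hat g(x)\preceq\sum_l\pi_l\nabla^2g(x_l)$, and the term with $l=p$ is at most $\pi_p\kappa I\preceq I$. For the other terms we use

$$\sum_{l<p}\pi_lg(x_{l+1})\le2\hat g(x),\qquad\sum_{l\ge1}2^{-l}(l+1)=3,\qquad\sum_{l\ge1}2^{-l}(l+1)^2=11.$$

Thus $\nabla^2\hat g(x)\preceq3A+(4Er^{-2}+11\kappa r+1)I$. It remains to take $r=(E/\kappa)^{1/3}$. □

Let $k$ be the least positive integer with

$$\ln(m+1)+\ln(1+10k\kappa)+4\le k/4.\tag{14}$$

Then $k=O(\ln(m/\varepsilon))$. Put

$$T=(m^2/\varepsilon)^{1/7}+\varepsilon^{-2/7},\qquad Q=10pkm,\qquad\Delta=3k,\qquad K=k\kappa,$$

$$\rho^2=\max\Big\{12k\sqrt{10\kappa Q\lceil m/T\rceil},\ \ 32k\kappa^{2/3}(pQ)^{1/3},\ \ (18K\sqrt\Delta)^{6/7}\Big\}.\tag{15}$$

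We have $m^2/\varepsilon\le T^7$ and $1/\varepsilon\le T^{7/2}$. These imply $m/\varepsilon\le T^{21/4}$ and $m/\varepsilon^2\le T^{35/4}$. Therefore $\rho^2=\tilde O(T^3)$.

Let $\Omega_t=\{w\in X:\max_ig_i(w)\le t\}$. We call a triple $(z,t,s)\in X\times\mathbb R_{++}\times\mathbb R^m$ *centered* if

$$s_i\ge t/2,\qquad g_i(z)+s_i\le t,\qquad i=1,\dots,m,\tag{16}$$

$$\sum_i\frac{t-\bar g_i(w)}{s_i}\le Q\qquad\text{for all }w\in\Omega_t.\tag{17}$$

The number $t$ plays the role of the merit function, and the numbers $k/s_i$ are the scaling parameters. Since $\bar g_i\ge-10$ on $X$, the triple $z=0$, $t=12$, $s_i=6$ is centered.

While $t>\varepsilon$, we perform the following stage.

1. Split $\{1,\dots,m\}$ into at most $\lceil T\rceil$ groups $I_b$, each of size at most $\lceil m/T\rceil$. With $A_i=\nabla^2g_i(z)/s_i$, obtain the sums $S_b=\sum_{i\in I_b}A_i$ from the oracle, and set
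$$B=6k\Big(\sum_bS_b^2\Big)^{1/2}+\rho^2I.\tag{18}$$
2. Form $F$ by (9) with $\Psi=\Psi_1$ and $h_i=k\hat g_i/s_i$. Use the method of Section 4 to find $\hat x\in X$ such that
$$F(\hat x)\le F^*+1,\qquad\langle\nabla F(\hat x),w-\hat x\rangle\ge-1\quad\text{for all }w\in X.\tag{19}$$
3. Replace $(z,t,s)$ by
$$z'=z+\alpha(\hat x-z),\qquad t'=\Big(1-\frac\alpha2\Big)t,\qquad s_i'=(1-\alpha)s_i-\alpha\hat g_i(\hat x)+\frac{\alpha t}2.$$

The square root of a sum of squares in (18) resembles the AdaGrad metric [9], with Hessians in place of gradients.

**Lemma 5.2** *If $(z,t,s)$ is centered and $t>\varepsilon$, then (A1)–(A3) hold,*

$$\|w-z\|^2\le5\rho^2\qquad\text{for all }w\in\Omega_t,\tag{20}$$

*and the stage can be performed with $\tilde O(T)$ calls. Moreover, $\hat g_i(\hat x)\le s_i/4$ for all $i$.*

*Proof.* Since $1/s_i\le\kappa$, Lemma 5.1 applies to each $g_i/s_i$, and the Hessians of the $h_i$ are $K$-Lipschitz. Condition (A2) follows from (15) and (18).

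Put $S=(\sum_bS_b^2)^{1/2}$. The square root is monotone on positive semidefinite matrices [4, Chapter V], so $A_i\preceq S_b\preceq S$ for $i\in I_b$. Let $w\in\Omega_t$ and $u=w-z$. By Lemma 5.1(i) and (17),

$$|Su|^2=\sum_b|S_bu|^2\le\lceil m/T\rceil\sum_i|A_iu|^2\le10\kappa Q\lceil m/T\rceil.$$

As $|u|\le2$, this gives $6k\langle Su,u\rangle\le\rho^2$, and (20) follows.

In particular (20) holds for $x^*$. By (13), $F^*\le F(x^*)\le\ln(m+1)+5/2$. On $X$ we have $h_i\ge-10k\kappa$, and therefore

$$\Phi(x)\ge\max\{0,h_1(x),\dots,h_m(x)\}-\ln(1+10k\kappa).\tag{21}$$

From (16) we get $h_i(z)\le k$, so $F(z)\le\ln(m+1)+2k$. Now (14) and (21) give (A1). They also give, for $x\in X$ and every $i$,

$$F(x)\le F^*+1\ \Rightarrow\ \hat g_i(x)\le s_i/4,\qquad F(x)\le F^*+2\Delta\ \Rightarrow\ \hat g_i(x)\le7s_i.$$

To prove (A3), let $F(x)\le F^*+2\Delta$ and $w=z+\alpha(x-z)$. Since $\alpha\le1/8$, relations (13) and (16) give

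$$g_i(w)\le(1-\alpha)(t-s_i)+7\alpha s_i\le t,$$

so $w\in\Omega_t$. Furthermore,

$$t-\bar g_i(w)=(1-\alpha)(t-g_i(z))+\alpha(t-\bar g_i(x))\ge\alpha(7s_i-\bar g_i(x))\ge\alpha(\hat g_i(x)-\bar g_i(x)).$$

All terms in (17) are nonnegative, so $(\hat g_i(x)-\bar g_i(x))/s_i\le pQ$. Lemma 5.1(ii) and (15) now yield

$$\nabla^2h_i(x)\preceq3kS+16k\kappa^{2/3}(pQ)^{1/3}I\preceq\tfrac12B.$$

It remains to count the calls. The gradient of $\Psi_1$ is Lipschitz with an absolute constant. The norm $|B|$, and the values and first two derivatives of the $h_i$ on $X$, have known bounds polynomial in $m/\varepsilon$. So we can choose $D$, and a Lipschitz constant $\Gamma\ge1$ for $\nabla F$ on $X$, polynomial in $m/\varepsilon$.

Apply Theorem 4.1 with $\eta=1/(8\Gamma)$. For $w\in X$ and $\beta=1/(4\Gamma)$,

$$-\eta\le F(\hat x+\beta(w-\hat x))-F(\hat x)\le\beta\langle\nabla F(\hat x),w-\hat x\rangle+2\Gamma\beta^2,$$

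which gives (19). The number of PDAL steps is $\tilde O(\rho^{2/3})=\tilde O(T)$. Each model (5) requires $O(p)$ calls, at the points $z+l\alpha(x-z)\in X$. The matrix (18) requires $O(T)$ calls. □

**Lemma 5.3** *If $(z,t,s)$ is centered and $t>\varepsilon$, then $(z',t',s')$ is centered.*

*Proof.* By (13), $g_i(z')\le(1-\alpha)g_i(z)+\alpha\hat g_i(\hat x)$. Hence $g_i(z')+s_i'\le t'$. Since $\hat g_i(\hat x)\le s_i/4$,

$$s_i'\ge(1-5\alpha/4)\,t/2+\alpha t/2\ge t'/2.$$

This proves (16).

Let $\lambda=\nabla\Psi_1(h(\hat x))$ and $u_i=\max\{0,-\hat g_i(\hat x)/s_i\}$. Then $s_i'\ge\alpha s_i(1+u_i)$ and $\lambda_i\ge1/(m(1+ku_i))$. Therefore

$$\frac1{s_i'}\le pm\,\frac{k\lambda_i}{s_i}.\tag{22}$$

Fix $w\in\Omega_{t'}\subset\Omega_t$. Let $\ell_{il}$ be the value at $w$ of the linearization of $g_i^{[l\alpha]}$ at $\hat x$, and put $\ell_i=\sum_l\pi_l\ell_{il}$. Let $\ell_i'$ be the value at $w$ of the linearization of $g_i$ at $z'$. We have $\nabla g_i^{[\alpha]}(\hat x)=\nabla g_i(z')$ and, by convexity,

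$$g_i^{[\alpha]}(\hat x)=g_i(z')+\frac{1-\alpha}\alpha\big(g_i(z')-g_i(z)\big)\le g_i(z')+\langle\nabla g_i(z'),\hat x-z'\rangle.$$

Thus $\ell_{i1}\le\ell_i'$. Also $\ell_{il}\le g_i(w)\le t'$ for every $l$, and $\pi_1=1/2$. It follows that $0\le t'-\ell_i'\le2(t'-\ell_i)$. With (22) we obtain

$$\sum_i\frac{t'-\ell_i'}{s_i'}\le2pm\Big(\sum_i\frac{k\lambda_it'}{s_i}-\langle\lambda,h(\hat x)\rangle-\langle\nabla\Phi(\hat x),w-\hat x\rangle\Big).$$

The sum in parentheses is at most $4k$, by (16) and $\sum_i\lambda_i\le2$. Convexity of $\Psi_1$, together with (14) and (21), gives

$$-\langle\lambda,h(\hat x)\rangle\le\Psi_1(0)-\Phi(\hat x)\le k/4.$$

Finally, (19), (20) and the convexity of the quadratic term in (9) give

$$-\langle\nabla\Phi(\hat x),w-\hat x\rangle\le1+\frac{\|w-z\|^2}{2\rho^2}\le\frac72.$$

Since $k\ge16$, the total is at most $2pm\cdot5k=Q$. This proves (17). □

**Theorem 5.4** *If (S) is feasible, a point $x\in X$ with $\max_ig_i(x)\le\varepsilon$ can be found with $\tilde O\big((m^2/\varepsilon)^{1/7}+\varepsilon^{-2/7}\big)$ oracle calls.*

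*Proof.* By Lemmas 5.2 and 5.3, every stage starts from a centered triple and costs $\tilde O(T)$ calls. After $O(p\ln(1/\varepsilon))$ stages we have $t\le\varepsilon$, and then $\max_ig_i(z)\le\varepsilon$ by (16). □

Theorems 4.2 and 5.4, with the reduction in Section 2, prove (2).

## 6 Lower bound for primal-dual methods

We construct a chain of $T$ links, each stored in one constraint, such that a call reveals at most one new link. A link not yet revealed has nonzero curvature, so it would normally show in the Hessian of the Lagrangian. We cancel it there by adding small multiples of the same link to other constraints. The next lemma supplies the coefficients.

**Lemma 6.1** *Let $T\ge1$ be an integer, $q\ge4T$, and let $J\subset\{1,\dots,q\}$ have at least $q/2$ elements. For any family of at most $T$ vectors in $\mathbb R^q$, there are $i\in J$ and a vector $w$, supported in $J$ and orthogonal to the family, such that*

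$$w_i=1,\qquad\max_{j\ne i}|w_j|\le8T/q,\qquad\sum_{j\ne i}w_j^2\le8T/q.$$

*Proof.* Choose a subset $I\subset J$ of size $2T$ uniformly at random. Let $\Pi$ be the orthogonal projector onto the space of vectors supported in $I$ and orthogonal to the family. Put $W=\mathbb E\,\Pi$ and $\sigma=2T/|J|$.

Since $\operatorname{tr}\Pi\ge T$, some $i\in J$ has $W_{ii}\ge\sigma/2$. For $j\ne i$, the probability that both $i$ and $j$ belong to $I$ is at most $\sigma^2$. Hence $|W_{ij}|\le\sigma^2$ and, by the Cauchy–Schwarz inequality, $W_{ij}^2\le\sigma^2\,\mathbb E\,\Pi_{ij}^2$. As $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we get $\sum_{j\ne i}W_{ij}^2\le\sigma^2W_{ii}$.

Take $w=We_i/W_{ii}$. Both quantities to be estimated are at most $\sigma^2/W_{ii}\le2\sigma\le8T/q$. □

**Theorem 6.2** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $T\ge1$ is an integer, $q\ge4T$ and*

$$T\le c_0\min\{\varepsilon^{-1/3},(q^2/\varepsilon)^{2/15}\},\tag{23}$$

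*then $\mathcal N(q,\varepsilon)\ge T$. The bound already holds for problems with $f=0$.*

*Proof.* We may assume that the method makes exactly $T-1$ calls, at $(x^t,\lambda^t)$ for $t<T$, and returns $x^T\in X$. Put $b=T^{-1/2}$. A number $\nu\in(0,1]$, depending only on $T$ and $\varepsilon$, is specified in part (v).

(i) *The part fixed in advance.* Let $\Theta(y)=\sqrt{1+|y|^2}-1$. This function is convex, $0\le\Theta(y)\le|y|$, and $\nabla^2\Theta(y)\succeq I/3$ for $|y|\le1$. Its second and third derivatives are bounded independently of the dimension.

Fix a smooth function $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Let $C_0\ge1$ be an absolute bound for the second and third derivatives of $y\mapsto\chi(|y|^2)\langle a,y\rangle^2$ when $|a|^2=2$. Put $r_0=6C_0\nu/q$.

A *profile* is a vector in $\mathbb R^q$ whose entries are positive integer multiples of $r_0$ not exceeding $18C_0\nu$. There are finitely many profiles. Let $\mathbb R^n$ be an orthogonal sum of subspaces $V$ of dimension $T+1$, which we call *cells*. Each cell carries a profile $r(V)$, and each profile is carried by more than $T+9T/r_0^2$ cells. Writing $x_V$ for the component of $x$ in $V$, put

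$$\beta_j(x)=\sum_Vr_j(V)^3\,\Theta\big(x_V/r_j(V)\big),\qquad j=1,\dots,q.$$

(ii) *The links.* For $t=1,\dots,T$ we will choose distinct cells $V_t$, unit vectors $v_t\in V_t$, indices $i_t$, vectors $w^t\in\mathbb R^q$ and radii $r_{tj}\ge r_0$. Put $\xi_t=\langle v_t,x\rangle$ and $\xi_0=b$, and define

$$\varphi_{ti_t}(x)=\nu(\xi_t-\xi_{t-1})^2,\tag{24}$$

$$\varphi_{tj}(x)=\nu w_j^t\,\chi\!\left(\frac{|x_{V_{t-1}}|^2+|x_{V_t}|^2}{r_{tj}^2}\right)(\xi_t-\xi_{t-1})^2,\qquad j\ne i_t,\ t\ge2.\tag{25}$$

For the first link take $i_1=1$, $w^1=e_1$ and $\varphi_{1j}=0$ for $j\ne1$. Also put $r_{1j}=r_{T+1,j}=r_0$. The problem will be

$$f=0,\qquad c_j=\frac1{C_1}\Big(G_j-\frac\nu{2T^3}\Big),\qquad G_j=\beta_j+\sum_{t=1}^T\varphi_{tj},\tag{26}$$

where $C_1$ is the absolute constant determined in part (iv).

The *load* of an index $j$ is the sum of $(w_j^t)^2$ over the vectors $w^t$ chosen so far with $i_t\ne j$. When the method produces $x^t$, we proceed as follows.

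1. If $t<T$, let $J$ be the set of indices with load at most $16T^2/q^2$. Apply Lemma 6.1 to $J$ and $\lambda^1,\dots,\lambda^t$ to obtain $i_{t+1}$ and $w^{t+1}$. For $j\ne i_{t+1}$, let $r_{t+1,j}$ be the least positive multiple of $r_0$ that is at least $6C_0\nu|w_j^{t+1}|$. For $j=i_{t+1}$, let it be $r_0$.
2. Choose an unused cell $V_t$ with $r_j(V_t)=\max\{r_{tj},r_{t+1,j}\}$ for all $j$, and with $|x^s_{V_t}|\le r_0/3$ for all $s\le t$. Choose a unit vector $v_t\in V_t$ orthogonal to $x^1,\dots,x^t$.
3. If $t<T$, answer the call using (26) with the links $1,\dots,t$ only.

The sum of all loads never exceeds $8T^2/q$, so $|J|\ge q/2$ in step 1. One link increases a load by at most $64T^2/q^2$, and only within $J$. Hence

$$\sum_{t:\,i_t\ne j}(w_j^t)^2\le80T^2/q^2\qquad\text{for all }j.\tag{27}$$

Since $|w_j^t|\le2$, the vector required in step 2 is a profile. A point of $X$ has a component larger than $r_0/3$ in fewer than $9/r_0^2$ cells. So step 2 is always possible.

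(iii) *The answers agree with the final problem.* Let $t>s$. At $x^s$ we have $\xi_t=\xi_{t-1}=0$, and in a neighborhood of $x^s$ all the cutoffs in (25) equal one. Thus, near $x^s$,

$$\varphi_{tj}=\nu w_j^t(\xi_t-\xi_{t-1})^2\qquad\text{for every }j.$$

The values and gradients of these functions vanish at $x^s$. Their sum with weights $\lambda_j^s$ vanishes identically near $x^s$, because $w^t\perp\lambda^s$. So the later links do not change the answer to call $s$.

(iv) *Convexity and smoothness.* By scaling, the Hessian of the term (25) has norm at most $C_0\nu|w_j^t|\le r_{tj}/6$, and its third derivative has norm at most $1/6$. This Hessian acts only on $V_{t-1}\oplus V_t$. It vanishes unless both components of $x$ have norm at most $r_{tj}$. In that case, on each of these two cells $V$, the Hessian of $\beta_j$ is at least $r_j(V)I/3$.

Each cell $V$ is involved in at most two terms (25) of $G_j$, and their radii are at most $r_j(V)$. Hence the sum of $\beta_j$ and all the terms (25) of $G_j$ is convex. Its value and gradient vanish at the origin, so it is nonnegative. Consequently every $G_j$ is convex, and

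$$G_{i_t}(x)\ge\nu(\xi_t-\xi_{t-1})^2\qquad\text{for all }x\text{ and }t.\tag{28}$$

The terms of $\beta_j$ act on mutually orthogonal subspaces. So do the links with even $t$, and so do those with odd $t$. Therefore the second and third derivatives of $G_j$ are bounded by an absolute constant. Also $0\le G_j(0)\le1$ and $|\nabla G_j(0)|\le2$. Thus (1) holds for a suitable absolute constant $C_1$.

(v) *Feasibility and failure of the method.* Take $\nu=3C_1\varepsilon T^3$. By (23), $\nu\le1$ if $c_0$ is small enough.

At the point $x^\circ=b\sum_tv_t\in X$, all the terms (24) and (25) vanish. By (27), for an absolute constant $C_2$,

$$G_j(x^\circ)\le b\sum_{t=1}^Tr_j(V_t)^2\le2b\sum_{t=1}^{T+1}r_{tj}^2\le4b\,(6C_0\nu)^2\,\frac{80T^2+T+1}{q^2}\le\frac{C_2\nu^2T^{3/2}}{q^2}.$$

This is at most $\nu/(2T^3)$ when $6C_1C_2\varepsilon T^{15/2}\le q^2$, which follows from (23) for small $c_0$. So $x^\circ$ is feasible, and the problem belongs to $\mathcal P_q$.

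At the output $x^T$ we have $\xi_0=b$ and $\xi_T=0$. Hence $|\xi_t-\xi_{t-1}|\ge b/T$ for some $t$. By (26) and (28),

$$c_{i_t}(x^T)\ge\frac\nu{2C_1T^3}=\frac32\,\varepsilon.$$

Thus $x^T$ is not an $\varepsilon$-solution. □

For the remaining term in (3) we use a result of Arjevani, Shamir and Shiff [3]. Consider convex functions in unrestricted dimension with 1-Lipschitz gradient, 1-Lipschitz Hessian and a minimizer within distance 1 of the starting point. For all small $\varepsilon$, every deterministic method needs, in the worst case, at least a constant times $\varepsilon^{-2/7}$ evaluations of $(f,\nabla f,\nabla^2f)$ to minimize such a function to accuracy $\varepsilon$.

*Proof of Theorem 2.1.* Bound (2) was proved in Sections 4 and 5. After subtracting $f(0)$ and setting $c_i=0$, the functions of [3] give problems in $\mathcal P_q$. So $\mathcal N(q,\varepsilon)$ is at least a constant times $\varepsilon^{-2/7}$.

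Let $T$ be the integer part of the right side of (23). If $T\ge1$ and $q\ge4T$, then Theorem 6.2 supplies the second term of (3). If $T=0$, that term is bounded by a constant. If $q<4T$, then $U=(q^2/\varepsilon)^{2/15}$ satisfies $q<4U$. This implies $U=O(\varepsilon^{-2/11})$, so the first term of (3) dominates. □

**Remark 2** By part (iii) of its proof, Theorem 6.2 remains true if a call also returns all higher derivatives of $L(\cdot,\lambda)$ at $x$. With more cells, it also remains true when calls are allowed in any prescribed bounded ball.

**Remark 3** No bound of the form $\mathcal N(q,\varepsilon)=\tilde O(\varepsilon^{-2/7}+q^a)$ holds with $a<1/2$. Indeed, choose $\gamma>4/7$ with $a\gamma\le2/7$ and apply (3) with $q=\lceil\varepsilon^{-\gamma}\rceil$. So an additive price for smooth convex constraints must have at least the exponent $1/2$ familiar from interior point methods.

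## 7 Concluding remarks

For deterministic methods on the class $\mathcal P_q$, and for bounds that depend on $q$ only through logarithms, the Hessian of the Lagrangian lowers the exponent of $1/\varepsilon$ from $1/2$ to exactly $1/3$. The Hessians of all the constraints lower it to $2/7$. When $q\le\varepsilon^{-1/2}$, the two kinds of second-order information have the same complexity up to logarithms.

We have not determined the exact exponent for $\varepsilon^{-1/2}<q<\varepsilon^{-3/4}$. The lower bound uses determinism and a dimension at least exponential in $q$, so it leaves open both randomized methods and moderate dimensions.

Finally, the subproblems (7) are assumed to be solved exactly, and we make no claim about a local quadratic rate. It would be useful to know which global rates are possible when each step is a single primal-dual linear system, as in [17].
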